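# A Sharp Trade-off between KKT Residual and Validation Loss in ADMM-based Bilevel Descent Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each hyperparameter, bilevel descent aggregation (BDA) seeks a small lower-level residual and a validation loss no worse than that of the best lower-level solution. This paper shows that the costs of these two goals multiply. We consider normalized convex problems with a Lipschitz training loss, a penalty minimized at the origin, and a smooth nonnegative validation loss. Cost is the number of products with the design matrix or its transpose, and the dimension is unrestricted. For a fixed hyperparameter, the worst-case cost of reaching KKT residual $\epsilon$ and excess validation loss $\delta$ is $(1+o(1))/(\epsilon\delta)$ as $\delta\to0$ and $\epsilon/\delta\to0$. The lower bound holds for least absolute deviation regression with a small elastic-net penalty. It covers all deterministic methods in polynomial dimension and all randomized methods in exponential dimension. An anchored variant of ADMM-BDA attains it, including the leading constant. Consequently, a residual rate $N^{-r}$ with $1/2<r<1$ permits the validation rate $N^{-(1-r)}$ and no better, while the rate $1/N$ permits no uniform validation rate at all.

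**Index Terms:** Bilevel programming; Hyperparameter selection; Alternating direction method of multipliers; KKT residual; Lower complexity bound.

## I. Introduction

Sparse regression estimates a vector from observations $b\in\mathbb R^m$ and a design matrix $A\in\mathbb R^{m\times n}$. A loss $\mathcal Q$ and a penalty $\mathcal R$ with weights $\lambda$ determine the solution set

$$
\mathcal V(\lambda):=\arg\min_{x\in\mathbb R^n}\{\mathcal Q(Ax-b)+\mathcal R(x,\lambda)\}.\tag{1}
$$

Choosing the weights by a validation loss $\mathcal F$ leads to the bilevel problem

$$
\min_{\lambda\in\Lambda}\varphi(\lambda),\qquad \varphi(\lambda):=\inf\{\mathcal F(x):x\in\mathcal V(\lambda)\cap\mathbb X\},\tag{2}
$$

where $\mathbb X$ is a compact convex set.

The BDA approach of Liu et al. [2], [3] adds small validation gradient steps to a solver for (1). Xiao, Liu, Li and Ding [1] take this solver to be the alternating direction method of multipliers (ADMM), so that $\mathcal Q$ may be nonsmooth. They state two guarantees for the inner loop of their ADMM-BDA algorithm [1, Theorem 2]. The validation loss tends to $\varphi(\lambda)$, with no rate given. A fixed-point residual is $O(j^{-1/8}\sqrt{\ln j})$ after $j$ steps, uniformly in $\lambda$. We ask how far these guarantees can be improved together.

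The residual alone is well understood. Halpern's anchoring gives the optimal rate $1/j$ for nonexpansive maps [4], [5], and this rate extends to the Karush–Kuhn–Tucker (KKT) residual of ADMM [6]. Chen et al. [7] recently proved that anchored linearized ADMM is exactly minimax optimal for linear programming, among deterministic linear-span methods using the ADMM map. Lower bounds of order $1/j$ for bilinear saddle-point problems are due to Ouyang and Xu [8].

For two levels, Zhang et al. [9] measure both errors by objective values. For smooth problems and for Lipschitz problems, they show that the complexity is the larger of the two single-level complexities, up to logarithms. Methods for hierarchical variational inequalities have upper bounds, in gap functions, that trade one exponent against the other [10], [11]. To our knowledge, no lower bound has shown that such a trade-off is necessary for the KKT residual.

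In this paper, we prove that it is necessary and find its leading constant. Under the convexity and normalization conditions in Assumptions IV.1 and IV.2, reaching residual $\epsilon$ and validation loss $\varphi(\lambda)+\delta$ takes

$$
\frac{1+o(1)}{\epsilon\delta}\qquad(\delta\to0,\ \ \epsilon/\delta\to0)
$$

products with $A$ or $A^\top$ in the worst case. At equal tolerances the complexity is therefore $\Theta(\epsilon^{-2})$, compared with $O(\epsilon^{-1})$ for the lower level alone. The hard instances belong to the generalized-elastic-net model of [1] with the $\ell_1$ loss, small penalty weights, and one validation sample. The lower bound allows unlimited computation and full knowledge of all data except $A$, so it also covers methods that exploit the separable structure of (1). It does not concern objective gaps. The matching upper bound is for a fixed $\lambda$ and does not count the search over $\Lambda$.

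The lower bound is the main contribution. It builds on Nemirovsky's resisting oracle [12], the vertex argument of Beck and Fiala [13], and the information bounds for planted matrices of Simchowitz, El Alaoui and Recht [14]. The new ingredient is a block of samples that links a known coordinate to the end of a hidden chain, without letting a method enter the chain from that end. The upper bound combines known tools, with attention to the constant. We use none of the convergence results of [1].

Section II fixes the residual and the computational model. Section III describes the anchored algorithm, and Section IV analyzes it. Section V proves the lower bounds and the main theorem. Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $\langle u,v\rangle_{\mathcal S}:=\langle\mathcal Su,v\rangle$. With the auxiliary variable $y=Ax-b$ and multiplier $z$, the KKT operator of (1) and its residual are

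$$
\mathcal D_\lambda(y,z,x):=\begin{pmatrix}\partial\mathcal Q(y)-z\\ b-Ax+y\\ \partial\mathcal R(x,\lambda)+A^\top z\end{pmatrix},\qquad
\operatorname{Res}_\lambda(y,z,x):=\operatorname{dist}\big(0,\mathcal D_\lambda(y,z,x)\big).
$$

This is the monotone operator of [1, Lemma IV.1]. The rate in [1] is stated for the $x$-block of the ADMM step. That block depends on the multiplier, so we measure all three components.

A triple $(y,z,x)$ is an **$(\epsilon,\delta)$-solution** if

$$
\operatorname{Res}_\lambda(y,z,x)\le\epsilon\qquad\text{and}\qquad\mathcal F(x)\le\varphi(\lambda)+\delta.
$$

The second condition is one-sided, as in the weak solutions of [9]. Throughout, $\mathbb X$ is the unit ball. It defines the benchmark $\varphi$ and does not constrain queries or outputs.

A **method** knows $m,n,b,\mathcal Q,\mathcal R,\mathcal F$ and $\lambda$. It learns about $A$ only through adaptively chosen products $Aq$ or $A^\top q$, each of cost one. All other computation is free.

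We use three standard facts.

**(F1)** If $\mathcal F\ge0$ is convex with a 1-Lipschitz gradient, then $\|\nabla\mathcal F(x)\|^2\le2\mathcal F(x)$, and

$$
\langle\nabla\mathcal F(x)-\nabla\mathcal F(x'),x-x'\rangle\ge\|\nabla\mathcal F(x)-\nabla\mathcal F(x')\|^2,
$$
$$
\langle\nabla\mathcal F(x),\bar x-x'\rangle\ge\mathcal F(\bar x)-\mathcal F(x')-\tfrac12\|\bar x-x\|^2.
$$

**(F2)** An $m\times n$ standard Gaussian matrix with $n\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$ [17, Theorem II.13].

**(F3)** Let $X$ be a sum of independent centered variables $X_i$ with $|X_i|\le c_i$ and $\sum c_i^2\le V$. Hoeffding's lemma gives $\mathbb Ee^{X^2/(4V)}\le\sqrt2$. Also, the Donsker–Varadhan inequality gives

$$
\mathbb E\psi(U,T)\le I(U;T)+\ln\mathbb Ee^{\psi(U',T)}
$$

for bounded $\psi$. Here $I$ is mutual information, and $U'$ is a copy of $U$ independent of $T$ [18].

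## III. Anchored ADMM-BDA for the inner problem of (2)

Fix $\lambda$ and an upper-level weight $\gamma\in(0,1]$. Given $w=(z,x)$ and $\zeta>1$, one step computes

$$
\begin{aligned}
\bar y&=\operatorname{Prox}_{\mathcal Q}(Ax-b+z),\\
\bar z&=z+Ax-b-\bar y,\\
\bar x&=\operatorname{Prox}_{\zeta^{-1}\mathcal R(\cdot,\lambda)}\Big(x-\zeta^{-1}\big[A^\top(2\bar z-z)+\gamma\nabla\mathcal F(x)\big]\Big).
\end{aligned}\tag{3}
$$

For $\gamma=0$, this is the ADMM step of [1] with unit penalty parameter and no proximal term in $y$. The validation gradient enters as in the splitting of Condat [15] and Vũ [16]. We write $\bar w=(\bar z,\bar x)$ and $g(w)=w-\bar w$, and denote the $x$-part of $g$ by $g_x$.

> **Algorithm: Anchored ADMM-BDA**
>
> **Step 0.** Input $\gamma\in(0,1]$ and $J\ge1$. Set $\nu=\sqrt\gamma$, $\zeta=1+\nu$, $\vartheta=1-\nu/4$ and $w^{(0)}=0$.
>
> **Step 1.** For $j=0,\dots,J-1$:
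>
> - **Step 1.1.** Apply (3) to $w^{(j)}$ and set $g^{(j)}=g(w^{(j)})$.
> - **Step 1.2.** Set $w^{(j+1)}=\frac{j+1}{j+2}\big(w^{(j)}-2\vartheta g^{(j)}\big)$.
>
> **Step 2.** Output the last computed triple $(\bar y,\bar z,\bar x)$.

The algorithm uses $2J$ products. Step 1.2 is Halpern's anchoring at the origin, and it replaces the averaging and projection in [1].

## IV. Convergence analysis

The following conditions define the class of *normalized instances*.

**Assumption IV.1.** We have $\|A\|\le1$, and $\mathcal Q$ is convex and 1-Lipschitz. The penalty $\mathcal R(\cdot,\lambda)$ is proper, closed, convex, and minimized at the origin.

**Assumption IV.2.** The function $\mathcal F$ is convex and nonnegative, with a 1-Lipschitz gradient. The set $\mathcal V(\lambda)\cap\mathbb X$ is nonempty, and $\varphi(\lambda)\le1/2$.

The losses $\|\cdot\|_1/\sqrt m$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are all allowed. Since $\zeta=1+\nu$, the matrix

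$$
\mathcal S:=\begin{pmatrix}\mathcal I&A\\A^\top&\zeta\mathcal I\end{pmatrix}
\quad\text{satisfies}\quad\|\mathcal S\|\le2+\nu,\qquad\|(z,x)\|_{\mathcal S}^2\ge\nu\|x\|^2.\tag{4}
$$

**Lemma IV.1.** *For a normalized instance, the following hold.*

*(a) For every $w=(z,x)$, we have $\big(0,\ \mathcal Sg(w)-\gamma(0,\nabla\mathcal F(x))\big)\in\mathcal D_\lambda(\bar y,\bar z,\bar x)$.*

*(b) For all $w,w'$, we have $\langle g(w)-g(w'),w-w'\rangle_{\mathcal S}\ge\vartheta\|g(w)-g(w')\|_{\mathcal S}^2$.*

*(c) For all $j$, we have $\vartheta j\|g^{(j)}\|_{\mathcal S}^2+\langle g^{(j)},w^{(j)}\rangle_{\mathcal S}\le0$.*

*Proof.* (a) The three lines of (3) give $\bar z\in\partial\mathcal Q(\bar y)$, the identity $b-A\bar x+\bar y=(z-\bar z)+A(x-\bar x)$, and

$$
A^\top(z-\bar z)+\zeta(x-\bar x)-\gamma\nabla\mathcal F(x)\in\partial\mathcal R(\bar x,\lambda)+A^\top\bar z.
$$

(b) Put $u=g(w)-g(w')$ and $v=\nabla\mathcal F(x)-\nabla\mathcal F(x')$. By (a), monotonicity of $\mathcal D_\lambda$, (F1) and (4),

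$$
\langle u,w-w'-u\rangle_{\mathcal S}\ge\gamma\langle v,x-x'-u_x\rangle\ge\gamma\big(\|v\|^2-\langle v,u_x\rangle\big)\ge-\frac\gamma4\|u_x\|^2\ge-\frac\nu4\|u\|_{\mathcal S}^2.
$$

(c) We use the potential argument of [5]. Let $P_j$ be $j+1$ times the expression in (c), and let $D=w^{(j+1)}-w^{(j)}$. Step 1.2 gives

$$
(j+1)D=-w^{(j+1)}-2\vartheta(j+1)g^{(j)},\qquad(j+2)D=-w^{(j)}-2\vartheta(j+1)g^{(j)}.
$$

Substitute the first identity into $\langle g^{(j+1)},D\rangle_{\mathcal S}$ and the second into $\langle g^{(j)},D\rangle_{\mathcal S}$. This yields

$$
P_j-P_{j+1}=(j+1)(j+2)\Big[\langle g^{(j+1)}-g^{(j)},D\rangle_{\mathcal S}-\vartheta\|g^{(j+1)}-g^{(j)}\|_{\mathcal S}^2\Big],
$$

which is nonnegative by (b). Finally, $P_0=0$. ∎

**Theorem 1.** *On every normalized instance, the output of Anchored ADMM-BDA satisfies*

$$
\mathcal F(\bar x)-\varphi(\lambda)\le\Delta:=\frac{2+\sqrt\gamma}{2-\sqrt\gamma}\cdot\frac1{2\gamma J},\qquad
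\operatorname{Res}_\lambda(\bar y,\bar z,\bar x)\le\gamma\big(1+3\sqrt\Delta\big)^2.
$$

*Proof.* Let $x^*$ attain $\varphi(\lambda)$. Since $\mathcal Q$ is finite, the subdifferential sum rule gives $y^*,z^*$ with $0\in\mathcal D_\lambda(y^*,z^*,x^*)$. We have $\|z^*\|\le1$ because $\mathcal Q$ is 1-Lipschitz. Moreover, $-A^\top z^*\in\partial\mathcal R(x^*,\lambda)$ and the penalty is minimized at zero, so $\langle A^\top z^*,x^*\rangle\le0$. Hence $w^*=(z^*,x^*)$ satisfies $\|w^*\|_{\mathcal S}^2\le2+\nu$.

Write $w=w^{(J-1)}$, $g=g(w)$ and $G=\|g\|_{\mathcal S}$. Lemma IV.1(c) gives

$$
\langle g,\bar w\rangle_{\mathcal S}\le-\big(\vartheta(J-1)+1\big)G^2.
$$

Lemma IV.1(a), monotonicity, (F1) and (4) give

$$
\langle g,\bar w-w^*\rangle_{\mathcal S}\ge\gamma\langle\nabla\mathcal F(x),\bar x-x^*\rangle\ge\gamma\big(\mathcal F(\bar x)-\varphi(\lambda)\big)-\tfrac\nu2G^2.
$$

With $a=(1-\nu/2)J\le\vartheta(J-1)+1-\nu/2$, we obtain

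$$
\gamma\big(\mathcal F(\bar x)-\varphi(\lambda)\big)\le\sqrt{2+\nu}\,G-aG^2\le\frac{2+\nu}{4a}=\gamma\Delta.\tag{5}
$$

The left side of (5) is at least $-\gamma/2$. Thus $G\le\sqrt{2+\nu}/a+\sqrt{\gamma/(2a)}$, that is,

$$
\sqrt{2+\nu}\,G\le4\gamma\Delta+\gamma\sqrt{2\Delta}.
$$

By (F1), $\|\nabla\mathcal F(x)\|\le\sqrt{1+2\Delta}+\|g_x\|$. By (4), $\gamma\|g_x\|\le G$. Lemma IV.1(a) now bounds the residual by

$$
2\sqrt{2+\nu}\,G+\gamma(1+\Delta)\le\gamma\big(1+2\sqrt{2\Delta}+9\Delta\big)\le\gamma\big(1+3\sqrt\Delta\big)^2.\qquad∎
$$

For $\epsilon,\delta\le1$, choose $\gamma=\epsilon/(1+3\sqrt\delta)^2$ and the least $J$ with $\Delta\le\delta$. Theorem 1 then gives an $(\epsilon,\delta)$-solution using

$$
2J\le\frac{1+O(\sqrt\epsilon+\sqrt\delta)}{\epsilon\delta}\tag{6}
$$

products. This bound is uniform over all $\lambda$ that satisfy the assumptions.

## V. Lower bound analysis

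### A. Construction of the instances

In Subsections A–C, $\ell\ge20$ is an integer and

$$
\eta=1/\ell,\qquad0<\delta\le\eta,\qquad0<\epsilon\le\eta^4\delta.\tag{7}
$$

Call $p\in[-1,1+\eta]^d$ **skewed** if its entries sum to zero and at least $(\frac12+\frac\eta8)d$ of them equal $-1$. Such a vector has mean zero but median $-1$. Linear queries can be made orthogonal to it, while the $\ell_1$ loss responds to its median.

**Lemma V.1.** *(a) A skewed vector satisfies $\|p\|^2\le(1+\eta)d$. For all real $\xi,\theta$,*

$$
\tfrac1d\|\xi p+\theta\mathbf 1\|_1\ge|\xi|+\tfrac\eta4|\theta-\xi|,
$$

*with equality when $\theta=\xi$.*

*(b) If $d\ge24\ell(k+1)$, then for any $k$ vectors in $\mathbb R^d$ there is a skewed vector orthogonal to all of them.*

*Proof.* (a) Summing $(p_j+1)(1+\eta-p_j)\ge0$ gives the norm bound. Next, write $\xi p_j+\theta=\xi(p_j+1)+(\theta-\xi)$. Its absolute value equals $|\theta-\xi|$ when $p_j=-1$. Otherwise it is at least $|\xi|(p_j+1)-|\theta-\xi|$. Sum over $j$ and use $\sum_j(p_j+1)=d$.

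(b) Intersect $[-1,1+\eta]^d$ with the orthogonal complement of $\mathbf 1$ and the $k$ vectors. This polytope contains zero, so it has a vertex $p$. At most $k+1$ entries of $p$ lie strictly between the bounds. Since $\sum_j(p_j+1)=d$, at most $d/(2+\eta)$ entries equal $1+\eta$. The number equal to $-1$ is therefore at least

$$
\big(\tfrac12+\tfrac\eta6\big)d-(k+1)\ge\big(\tfrac12+\tfrac\eta8\big)d.\qquad∎
$$

Define the parameters

$$
K=\Big\lfloor\frac{1-9\eta}{2\epsilon\delta}\Big\rfloor,\quad c=\frac{1-\eta}{\sqrt K},\quad\tau=(1+4\eta)\delta,\quad\kappa=\frac c\tau,
$$
$$
\rho=\frac1{2(1+\eta)\sqrt{K+1}},\qquad\beta=\frac{\eta^2\epsilon\delta}4.
$$

Since $4\epsilon\delta\le\eta\le1/20$, we have

$$
2K-2\ge\frac{1-10\eta}{\epsilon\delta},\qquad\frac1{4\epsilon\delta}\le K<K+1<\frac{1-8\eta}{2\epsilon\delta}.\tag{8}
$$

Together with $\frac12\le(1-\eta)^2/(1+4\eta)^2\le1$, these bounds give

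$$
\frac\epsilon\delta\le\kappa^2\le\frac{4\epsilon}\delta\le4\eta^4,\qquad
\kappa\rho\ge\frac{1-6\eta}{2\delta(K+1)}>(1+2\eta)\epsilon.\tag{9}
$$

Split $\mathbb R^m$, with $m=(K+1)d$, into blocks $0,\dots,K$ of size $d$. Take skewed vectors $p_0,\dots,p_K$, and orthonormal vectors $v_1,\dots,v_K\in\mathbb R^n$ orthogonal to the last coordinate vector $e_n$. Write

$$
\xi_i=\langle v_i,x\rangle,\qquad t=x_n,\qquad\alpha=\frac1{2(1+\eta)\sqrt d},
$$

and define

$$
\begin{aligned}
A_0x&=\alpha\big(\xi_1p_0,\ (\xi_2-\xi_1)p_1,\ \dots,\ (\xi_K-\xi_{K-1})p_{K-1},\ \xi_Kp_K+\kappa t\mathbf 1\big),\\
b&=\alpha c\,(p_0,0,\dots,0).
\end{aligned}
$$

The design matrix is $A=A_0+E$, where $E$ is any matrix with $\|E\|\le\beta^2$. The remaining data are

$$
\mathcal Q(y)=\frac{\|y\|_1}{\sqrt m},\qquad\mathcal R(x,\lambda)=\lambda_1\|x\|_1+\frac{\lambda_2}2\|x\|^2,\qquad\mathcal F(x)=\frac12(1-t)^2,\tag{10}
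$$

with hyperparameter $\lambda^\circ=(\beta^2/\sqrt n,\ \beta)$. The vector $p_0$ is fixed in advance and known to the method.

At the lower-level solution, $\xi_K$ is close to $c$, and the median of the last block holds $t$ near $\tau$. A method that has not found $v_K$ has $\xi_K\approx0$. If it raises $t$ enough to lower the validation loss, almost all errors in the last block have the same sign, which leaves a large KKT residual. The next two lemmas make this precise.

**Lemma V.2.** *The instance with $\lambda=\lambda^\circ$ is normalized, and $\varphi(\lambda^\circ)\le\frac12-(1+2\eta)\delta$.*

*Proof.* Lemma V.1(a) and $p_K\perp\mathbf 1$ give

$$
\|A_0x\|^2\le\alpha^2d\Big(4(1+\eta)\sum_i\xi_i^2+\kappa^2t^2\Big)\le\frac{\|x\|^2}{1+\eta}.
$$

Hence $\|A\|\le1-\eta/4+\beta^2\le1$.

Put $f_0(x)=\mathcal Q(A_0x-b)$ and note that $\rho=\alpha d/\sqrt m$. Apply Lemma V.1(a) to each block, with $\theta=0$ in the first $K$ blocks. By the triangle inequality,

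$$
\frac{f_0(x)}\rho\ge\Big(1+\frac\eta4\Big)|c-\xi_K|+|\xi_K|+\frac\eta4|\kappa t-\xi_K|\ge c+\frac{\eta\kappa}4|t-\tau|.
$$

The point $x^\circ=c\sum_iv_i+\tau e_n$ satisfies $f_0(x^\circ)=\rho c$ and $\|x^\circ\|^2=(1-\eta)^2+\tau^2\le1-\eta$.

Let $\hat x$ be the unique element of $\mathcal V(\lambda^\circ)$, and let $\hat t=\hat x_n$. Compare its objective value with that of $x^\circ$, using $|\mathcal Q(Ax-b)-f_0(x)|\le\beta^2\|x\|$. This gives

$$
\frac{\eta\kappa\rho}4|\hat t-\tau|+\frac\beta2\|\hat x\|^2-\beta^2\|\hat x\|\le2\beta^2+\frac\beta2(1-\eta).
$$

If $\|\hat x\|>1$, the left side would exceed $\beta/2-\beta^2$. That would force $\beta>\eta/6$, which is false. Thus $\hat x\in\mathbb X$, and the first term is at most $3\beta^2+\beta/2\le\beta$.

By (9), $|\hat t-\tau|\le4\beta/(\eta\epsilon)=\eta\delta$. Therefore $(1+3\eta)\delta\le\hat t\le1$, and

$$
\varphi(\lambda^\circ)\le\tfrac12\big(1-(1+3\eta)\delta\big)^2\le\tfrac12-(1+2\eta)\delta.\qquad∎
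$$

**Lemma V.3.** *Let $\lambda\ge\lambda^\circ$ componentwise. If $\operatorname{Res}_\lambda(y,z,x)\le\epsilon$ and $\mathcal F(x)\le\varphi(\lambda^\circ)+\delta$, then*

$$
\|x\|\le2/\beta\qquad\text{and}\qquad|\langle v_K,x\rangle|>\epsilon.
$$

*Proof.* There are $z'\in\partial\mathcal Q(y)$ and $u\in\partial\mathcal R(x,\lambda)$ such that each of

$$
z'-z,\qquad b-Ax+y,\qquad u+A^\top z
$$

has norm at most $\epsilon$. Hence $\|z\|\le1+\epsilon$ and $\|u\|\le2$. Since $\langle u,x\rangle\ge\beta\|x\|^2$, the first claim follows. In particular, $\|Ex\|\le2\beta\le\epsilon/2$.

Lemma V.2 and $\mathcal F(x)\ge\frac12-t$ give $t\ge2\eta\delta$. Consequently $u_n\ge0$, and by (7) and (9),

$$
(\kappa t)^2\ge4\eta^2\epsilon\delta\ge4\epsilon^2/\eta^2.
$$

Suppose that $|\xi_K|\le\epsilon$. The last block of $y$ then differs from $\alpha\kappa t\mathbf 1$ by a vector of norm at most

$$
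\epsilon+\|Ex\|+\alpha\|p_K\|\epsilon\le2\epsilon.
$$

The number of nonpositive entries in that block is therefore at most

$$
\frac{4\epsilon^2}{(\alpha\kappa t)^2}\le4(1+\eta)^2\eta^2d\le\frac{\eta d}2.
$$

The entries of $z'$ equal $1/\sqrt m$ where $y$ is positive, and are at least $-1/\sqrt m$ elsewhere. Since $A_0e_n=\alpha\kappa(0,\dots,0,\mathbf 1)$, we obtain from (9) that

$$
\langle A_0e_n,z'\rangle\ge(1-\eta)\kappa\rho>(1+\eta-2\eta^2)\epsilon.
$$

On the other hand, $u_n\ge0$ implies $\langle Ae_n,z\rangle\le\epsilon$, and $\|A_0e_n\|\le\kappa/2\le\eta^2$. Thus

$$
\langle A_0e_n,z'\rangle=\langle Ae_n,z\rangle-\langle Ee_n,z\rangle+\langle A_0e_n,z'-z\rangle\le\epsilon+2\beta^2+\eta^2\epsilon\le(1+2\eta^2)\epsilon.
$$

The two bounds contradict each other because $\eta<1/4$. ∎

It remains to hide $v_K$. Order the vectors as a chain $h_0,\dots,h_{2K}$, where $h_{2i-1}=v_i$ and $h_{2i}$ is $p_i/\sqrt d$ placed in block $i$. Then $A_0$ is the sum of the known matrix $\alpha\kappa(0,\dots,0,\mathbf 1)e_n^\top$ and the terms

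$$
\pm\alpha\sqrt d\,h_sh_{s'}^\top,\qquad s\text{ even},\quad|s-s'|=1.
$$

Let $A_{0,k}$ retain the known matrix and the terms that involve only $h_0,\dots,h_k$. Every omitted term has both indices at least $k$, and $\alpha\sqrt d\|h_s\|\le1/2$ for all $s$. Hence

$$
\|(A_0-A_{0,k})q\|\le\sum_{s\ge k}|\langle h_s,q\rangle|,\tag{11}
$$

and the same bound holds for transposed products. Here and below, vectors in the two different spaces $\mathbb R^n$ and $\mathbb R^m$ count as orthogonal.

### B. Deterministic methods

**Proposition 2.** *Assume (7). For every deterministic method using at most $(1-10\eta)/(\epsilon\delta)$ products, there is a normalized instance of the form (10) on which it returns no $(\epsilon,\delta)$-solution. The dimensions are $n=3K$ and $m=48\ell K(K+1)$.*

*Proof.* Take $E=0$ and $d=48\ell K$. By (8), we may assume that the method makes exactly $2K-2$ queries. On receiving query $q_k$, choose $h_k$ orthogonal to $q_1,\dots,q_k$, and answer using $A_{0,k}$. Treat the output $x$ as $q_{2K-1}$, and choose $h_{2K-1}$ and $h_{2K}$ orthogonal to all $2K-1$ vectors.

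These choices are possible. Each $v_i$ must be orthogonal to $e_n$, at most $K-1$ earlier vectors $v_{i'}$, and at most $2K-1$ queries. That is at most $3K-1$ constraints. Each $p_i$ must be orthogonal to block $i$ of at most $2K-1$ queries, so Lemma V.1(b) applies.

By construction, $h_s\perp q_k$ whenever $s\ge k$. Thus (11) shows that every answer agrees with the final matrix $A_0$. The output satisfies $\langle v_K,x\rangle=0$, and Lemma V.3 completes the proof. ∎

### C. Randomized methods

Random queries can expose the vectors of the preceding instance. To prevent this, we take $E$ to be a small Gaussian matrix and increase the dimension.

**Proposition 3.** *Assume (7). For every randomized method using at most $(1-10\eta)/(\epsilon\delta)$ products, there is a normalized instance of the form (10) on which it returns an $(\epsilon,\delta)$-solution with probability at most $\eta$. The dimensions satisfy $n\le m\le\exp(O(K\ln K))$.*

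*Proof.* Let $d$ be a multiple of $2\ell+1$, and let $n=Kd+1$. Draw the following objects independently.

- Each $v_i$ has independent entries $\pm1/\sqrt d$ on its own group of $d$ coordinates, and is zero elsewhere.
- Each $p_i$, $i\ge1$, concatenates independent uniform permutations of a list with $\ell+1$ entries $-1$ and $\ell$ entries $1+\eta$. It is therefore skewed.
- The entries of $E$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma=\beta^2/(3\sqrt m)$.

The list has sum zero and squared norm at most $3\ell$. For a fixed unit vector $q$ and $s\ge1$, the variable $\sqrt d\langle h_s,q\rangle$ thus satisfies the hypothesis of (F3) with $V=3\ell$. Applying (F3) with $\psi=d\langle h_s,q\rangle^2/(12\ell)$ shows that, for any data $T$ and any unit vector $q(T)$,

$$
\mathbb E\langle h_s,q(T)\rangle^2\le\frac{12\ell}d\big(I(h_s;T)+1\big).\tag{12}
$$

Fix the random seed of the method, and let it make $N=2K-2$ queries. By Gram–Schmidt, we may assume that its queries in each space are orthonormal.

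Suppose that query $k$ asks for $Aq_k$; the transposed case is symmetric. Let $\Pi_k$ project onto the orthogonal complement of the earlier queries in $\mathbb R^m$. The component $(\mathcal I-\Pi_k)Aq_k$ is determined by earlier answers, so the new information is $a_k=\Pi_kAq_k$.

Condition on all the vectors $h_s$ and on $a_1,\dots,a_{k-1}$. The block of $E$ orthogonal to the earlier queries on both sides has not been observed and retains its Gaussian law. Hence the conditional law of $a_k$ is

$$
\mathcal N\big(\Pi_kA_0q_k,\ \sigma^2\Pi_k\big).\tag{13}
$$

Define

$$
T_k=(h_1,\dots,h_k,a_1,\dots,a_k),\qquad H_k=(h_{k+1},\dots,h_{2K}),\qquad I_k=I(H_k;T_k).
$$

Then $I_0=0$, and $q_k$ is a function of $T_{k-1}$. Since $h_k$ and $H_k$ are independent, the chain rule gives

$$
I_k=I(H_k;T_{k-1}\mid h_k)+I(H_k;a_k\mid T_{k-1},h_k)\le I_{k-1}+I(H_k;a_k\mid T_{k-1},h_k).
$$

The last term is at most the expected relative entropy of (13) with respect to any law determined by $(T_{k-1},h_k)$. Choose $\mathcal N(\Pi_kA_{0,k}q_k,\sigma^2\Pi_k)$. For $s\ge k$ we have $I(h_s;T_{k-1})\le I_{k-1}$, so (11) and (12) give

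$$
I_k-I_{k-1}\le\frac1{2\sigma^2}\,\mathbb E\Big(\sum_{s\ge k}|\langle h_s,q_k\rangle|\Big)^2\le\frac{24\ell K^2}{\sigma^2d}(I_{k-1}+1).
$$

Since $\sigma^2d=\beta^4/(9(K+1))$, it follows that

$$
I_N+1\le B^N,\qquad B:=1+216\,\ell K^2(K+1)/\beta^4.
$$

The number $B$ does not depend on $d$.

The output is a function of $T_N$, and $v_K=h_{N+1}$ belongs to $H_N$. If $\|E\|\le\beta^2$ and the method succeeds, Lemma V.3 gives $|\langle v_K,x/\|x\|\rangle|>\epsilon\beta/2$. By (12) and Markov's inequality, this joint event has probability at most

$$
\frac{48\,\ell B^N}{d\,\epsilon^2\beta^2}.
$$

Choose $d$ so that this is at most $\eta/2$. The quantities $\ell$, $1/\epsilon$ and $1/\beta$ are polynomially bounded in $K$, so $\ln d=O(K\ln K)$ suffices.

By (F2), the event $\|E\|\le\beta^2$ has probability at least $1/2$. Conditional on it, the instance is normalized and the success probability is at most $\eta$. This remains true after averaging over the seed, so some fixed instance has the stated property. ∎

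Lemma V.3 allows every $\lambda\ge\lambda^\circ$. Both propositions therefore also apply to the full problem (2) on the box $\Lambda=[\lambda_1^\circ,1]\times[\lambda_2^\circ,1]$. There the method chooses its own $\lambda\in\Lambda$, and its validation loss is compared with $\inf_\Lambda\varphi\le\varphi(\lambda^\circ)$.

### D. The sharp trade-off

Let $N(\epsilon,\delta)$ be the least number of products with which some method finds an $(\epsilon,\delta)$-solution on every normalized instance, in every dimension. The following results hold both for deterministic methods and for randomized methods with success probability at least $1/2$.

**Theorem 4.** *(a) As $\delta\to0$ and $\epsilon/\delta\to0$,*

$$
N(\epsilon,\delta)=\frac{1+o(1)}{\epsilon\delta}.
$$

*(b) There is an absolute constant $\delta_0>0$ such that $N(\epsilon,\delta)=\Theta(1/(\epsilon\delta))$ uniformly for $0<\epsilon\le\delta\le\delta_0$.*

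*Proof.* The upper bounds follow from (6).

(a) For each fixed $\ell$, condition (7) eventually holds. Propositions 2 and 3 give $\liminf\epsilon\delta N(\epsilon,\delta)\ge1-10/\ell$. Now let $\ell\to\infty$.

(b) Take $\eta=1/20$ and $\delta_0=\eta^5$. An $(\epsilon,\delta)$-solution is also an $(\epsilon,\delta/\eta^4)$-solution, and the latter tolerances satisfy (7). Hence $N(\epsilon,\delta)\ge\eta^4/(2\epsilon\delta)$. ∎

**Corollary 5.** *Suppose that, for each budget $N$, a method finds an $(\epsilon_N,\delta_N)$-solution on every normalized instance.*

*(a) If $\epsilon_N=O(N^{-r})$ and $\delta_N=O(N^{-r'})$ with $r>1/2$ and $r'>0$, then $r+r'\le1$. Anchored ADMM-BDA attains $r'=1-r$ for every $r\in(0,1)$.*

*(b) If $\epsilon_N=O(1/N)$, then $\liminf_N\delta_N>0$.*

*Proof.* (a) Apply Theorem 4(b) with $\epsilon=CN^{-r}$ and $\delta=CN^{-\min\{r',1/2\}}$, for a sufficiently large constant $C$. It gives $r+\min\{r',1/2\}\le1$. Since $r>1/2$, this implies $r+r'\le1$. For attainment, take $\gamma=J^{-r}$ in Theorem 1.

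(b) Suppose that $\delta_N\to0$ along a subsequence. Apply Theorem 4(b) with $\epsilon=C/N$ and $\delta=\max\{\delta_N,C/N\}$. It bounds $\delta$ below by a positive constant, which is a contradiction. ∎

Up to constants, these lower bounds also hold for the fixed-point residual of ADMM. Take $\gamma=0$ and a fixed $\zeta>1$ in (3). Suppose that $\|w-\bar w\|_{\mathcal S}\le\epsilon$ and $\mathcal F(x)\le\varphi(\lambda)+\delta$, with $\epsilon\le\delta\le1$. The inclusion in Lemma IV.1(a), together with (4) and (F1), shows that $(\bar y,\bar z,\bar x)$ is an $(O(\epsilon),O(\delta))$-solution. Computing it takes two more products.

## VI. Conclusion

We determined how far the residual and validation guarantees of ADMM-BDA can be improved together, for normalized convex problems with a Lipschitz training loss. As $\delta\to0$ and $\epsilon/\delta\to0$, the cost is asymptotic to $1/(\epsilon\delta)$ products, and anchoring attains it. The residual exponent can be raised from the $1/8$ stated in [1] to any $r<1$. For $r>1/2$, the best accompanying validation exponent is exactly $1-r$. The lower bound already holds for $\ell_1$ regression with a unique lower-level solution. Our results leave open the complexity for the least-squares loss, the complexity of randomized methods in polynomial dimension, and the additional cost of searching over $\Lambda$.
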